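# A SHORT CONVERGENCE PROOF FOR THE MODIFIED ACCELERATED GRADIENT ALGORITHM IN PORTFOLIO SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Wei and Li solved a non-convex portfolio selection model by a modified accelerated gradient (AG) algorithm. Assuming that the auxiliary sequence of the algorithm is bounded, they proved that the smallest gradient mapping among $N$ iterations has norm $O(1/\sqrt N)$. In this paper, we prove their theorem, with the same assumption and the same constants, by subtracting one update formula from another. No function values are estimated, and no inequalities are summed over the iterations. Under that boundedness assumption, the argument also gives the stronger rate $O(1/N)$ at the last iterate. An $\epsilon$-stationary point is then reached in $O(1/\epsilon)$ iterations instead of $O(1/\epsilon^2)$.

## 1. Introduction

The mean-variance model of Markowitz [10] selects a portfolio from parameters that have to be estimated, so its solution inherits the estimation errors. Cui et al. [5] limited this effect by constraints on the sensitivity of parameters. Bai, Wei and Li [2] moved the sensitivity into the objective function and obtained a non-convex, non-smooth composite problem.

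Ghadimi and Lan [6] had analysed an accelerated gradient (AG) algorithm for such problems, with two proximal subproblems per iteration. Bai et al. [2] replaced one of them by an extrapolation. The resulting auxiliary sequence $\{x_k\}$ need not be feasible, and their main theorem [2, Theorem 4.2] assumes that it is bounded. Their proof follows the scheme of [6]. It combines upper and lower quadratic estimates of the smooth term with two proximal inequalities, sums a weighted recursion for the objective values, and bounds the accumulated errors. We know of no other proof of this theorem. Liang et al. [9] later treated different algorithms with one subproblem per iteration. They need no boundedness assumption on the auxiliary sequence, and they also argue by a weighted recursion.

For convex problems, the use of a bounded auxiliary sequence is well established. Bauschke and Moursi [3], in their account of the results of Jang and Ryu [7] and Boţ et al. [4], write the iterates of the accelerated method FISTA as convex combinations involving this sequence. They deduce that the extrapolation steps tend to zero; see (17) and Claim 6 in the proof of Theorem 6.1 of [3]. Alamo et al. [1, Property 8] proved an $O(1/k)$ bound for the last gradient mapping of FISTA, and Li and Wang [8, Theorem 3.14] gave a bound of this type for an inexact method. These works are the closest to our argument.

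In this paper, we observe that the same convex-combination device proves the whole theorem of [2]. The device is not ours. Our contribution is to adapt it to the extrapolation of [2] and to note that, once boundedness is assumed, the objective values play no role. If the iterates have norm at most $M$, then the input and the output of the $k$-th proximal step lie in a common ball of radius $2M/(k+1)$. The gradient mapping is a fixed multiple of their difference, so it is $O(1/k)$. We use no result from the papers above.

Section 2 fixes the notation, and Section 3 recalls the portfolio model. Section 4 states the algorithm and proves the theorem. Section 5 concludes the paper.

## 2. Preliminaries

As in [2], vectors are rows, $\|\cdot\|$ is the Euclidean norm (the spectral norm for matrices), and $B(r)=\{x\in\mathbb R^n:\|x\|\le r\}$. We work with the composite problem

$$
\min_{x\in\mathbb R^n}\ \Psi(x)+\chi(x),\qquad \Psi=f+h. \tag{CP}
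$$

Here $f$ and $h$ are differentiable and $h$ is convex. The gradients $\nabla f$ and $\nabla\Psi$ are Lipschitz continuous on $\mathbb R^n$ with constants $L_f\ge0$ and $L_\Psi>0$. The function $\chi$ is proper, closed and convex with bounded domain, and $\partial\chi$ denotes its subdifferential.

**Definition 2.1.** [6] For $x,y\in\mathbb R^n$ and $c>0$, put

$$
\mathcal P(x,y,c)=\arg\min_{w\in\mathbb R^n}\Big\{\langle y,w\rangle+\frac1{2c}\|w-x\|^2+\chi(w)\Big\},
\qquad
\mathcal G(x,y,c)=\frac{x-\mathcal P(x,y,c)}{c}.
$$

The function being minimized is proper, closed and strongly convex. Hence $\mathcal P(x,y,c)$ exists, is unique, and belongs to $\operatorname{dom}\chi$.

**Definition 2.2.** [2] A point $x$ is an *$\epsilon$-stationary point* of (CP) if

$$
-\nabla\Psi(x)\in\partial\chi(x)+B\big(\tfrac32\epsilon\big).
$$

## 3. The trade-off model and its composite form

Let $\mu$ and $\Sigma=(\rho_{ij}\sigma_i\sigma_j)\neq0$ be the mean vector and the covariance matrix of the returns of $n$ assets. The set of feasible portfolios, assumed nonempty, is

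$$
X=\{x:\ \langle\mu,x\rangle\ge\rho,\ \langle e,x\rangle=1,\ l\le x\le u\},
$$

where $\rho$ is the required return, $e=(1,\dots,1)$ and $l,u\in\mathbb R^n$. For $i\in S=\{1,\dots,m\}$, the sensitivity of asset $i$ is $x\Sigma_ix^T$, where $\Sigma_i=\partial\Sigma/\partial\sigma_i$. Given $\tau>0$, the model of [2] is

$$
\min_{x\in X}\ \tau x\Sigma x^T+\max_{i\in S}x\Sigma_ix^T-\min_{i\in S}x\Sigma_ix^T. \tag{TMV}
$$

Let $\theta=\max_{i\in S}\|\Sigma_i\|$, and let $\mathcal I$ be the indicator function of $X$. Following [2], write (TMV) as the minimization of $f+h+\chi$, where

$$
f(x)=-2\theta\|x\|^2,\qquad h(x)=\tau x\Sigma x^T,
$$

$$
\chi(x)=\max_{i\in S}x(\theta I+\Sigma_i)x^T+\max_{i\in S}x(\theta I-\Sigma_i)x^T+\mathcal I(x).
$$

The matrices $\theta I\pm\Sigma_i$ are positive semidefinite, so $\chi$ is proper, closed and convex with compact domain $X$. Since $\nabla\Psi(x)=2\tau x\Sigma-4\theta x$, we may take $L_f=4\theta$ and $L_\Psi=2\tau\|\Sigma\|+4\theta$. Thus this problem, called $(\mathrm{UTMV}_{sc})$ in [2], is an instance of (CP), and it suffices to treat (CP).

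## 4. The modified AG algorithm

We first recall the algorithm and the meaning of its stopping test. Then we prove the convergence theorem.

**Algorithm 4.1. The modified AG algorithm [2]**

**Step 0.** Choose $x_0\in\operatorname{dom}\chi$ and $\epsilon>0$. Set $x_0^{ag}=x_0$ and $k=1$. The stepsizes are $\alpha_k=\frac2{k+1}$ and $\beta_k=\frac1{2L_\Psi}$.

**Step 1.** Set

$$
x_k^{md}=(1-\alpha_k)x_{k-1}^{ag}+\alpha_kx_{k-1}. \tag{1}
$$

**Step 2.** Set

$$
x_k^{ag}=\mathcal P\big(x_k^{md},\nabla\Psi(x_k^{md}),\beta_k\big), \tag{2}
$$

$$
x_k=x_k^{ag}+\frac1{\alpha_k}\big(x_k^{ag}-x_{k-1}^{ag}\big). \tag{3}
$$

**Step 3.** Form the gradient mapping

$$
G_k:=\mathcal G\big(x_k^{md},\nabla\Psi(x_k^{md}),\beta_k\big)=2L_\Psi\big(x_k^{md}-x_k^{ag}\big). \tag{4}
$$

Stop if $\|G_k\|\le\epsilon$. Otherwise increase $k$ by one and return to Step 1.

Our proof also covers the usual FISTA form of the extrapolation,

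$$
x_k=x_{k-1}^{ag}+\frac1{\alpha_k}\big(x_k^{ag}-x_{k-1}^{ag}\big). \tag{3'}
$$

Statements about all $k$ refer to the sequences generated when the stopping test is ignored.

The following standard fact ([6, Lemma 3], [2, Lemma 4.1]) is needed only to translate the stopping test into stationarity. We include its proof.

**Lemma 4.1.** *If $\|G_k\|\le\epsilon$, then $x_k^{ag}$ is an $\epsilon$-stationary point of (CP).*

*Proof.* The optimality condition of (2) is $G_k-\nabla\Psi(x_k^{md})\in\partial\chi(x_k^{ag})$. By (4), the distance from this subgradient to $-\nabla\Psi(x_k^{ag})$ is at most

$$
\|G_k\|+L_\Psi\|x_k^{md}-x_k^{ag}\|=\tfrac32\|G_k\|\le\tfrac32\epsilon. \qquad\square
$$

Every $x_k^{ag}$ lies in the bounded set $\operatorname{dom}\chi$. Hence, if $\{x_k\}$ is bounded, there is a constant $M>0$ such that

$$
x_k,\ x_k^{ag}\in B(M)\qquad\text{for all }k\ge0. \tag{5}
$$

The constant $M$ used in [2] is the larger of a bound on the feasible points and a bound on $\{x_k\}$, so it satisfies (5).

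**Theorem 4.2.** *Apply Algorithm 4.1, with (3) or with (3'), to (CP). Assume that $\{x_k\}$ is bounded, and let $M>0$ satisfy (5). Then, for every $N\ge1$,*

$$
\|G_N\|\le\frac{8L_\Psi M}{N+1}. \tag{6}
$$

*In particular, if $x^*$ is an optimal solution, then*

$$
\min_{k=1,\dots,N}\|G_k\|^2\le\|G_N\|^2\le\frac{24L_\Psi(L_f+2L_\Psi)}{N+2}\big(\|x^*\|^2+2M^2\big). \tag{7}
$$

*Moreover, for every $N\ge8L_\Psi M/\epsilon$, the stopping test holds and $x_N^{ag}$ is an $\epsilon$-stationary point.*

*Proof.* Solving the extrapolation formula for $x_k^{ag}$ gives

$$
x_k^{ag}=(1-\alpha_k)x_{k-1}^{ag}+\alpha_kw_k,
\qquad
w_k=\begin{cases}\dfrac{x_k+\alpha_kx_{k-1}^{ag}}{1+\alpha_k}&\text{for (3)},\\[2mm] x_k&\text{for (3')}.\end{cases} \tag{8}
$$

(For (3), both sides equal $(x_{k-1}^{ag}+\alpha_kx_k)/(1+\alpha_k)$.) The point $w_k$ is a convex combination of points of $B(M)$, so $\|w_k\|\le M$. Subtracting (8) from (1) and using (4), we obtain

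$$
\|G_k\|=2L_\Psi\alpha_k\|x_{k-1}-w_k\|\le2L_\Psi\cdot\frac2{k+1}\cdot2M,
$$

which is (6). Since $(N+1)^2\ge N+2$, it follows that

$$
\|G_N\|^2\le\frac{64L_\Psi^2M^2}{N+2}\le\frac{24L_\Psi\cdot2L_\Psi\cdot2M^2}{N+2}.
$$

This implies (7), because $L_f\ge0$ and $\|x^*\|^2\ge0$. The last assertion follows from (6) and Lemma 4.1. $\square$

Applied to the model of Section 3, Theorem 4.2 contains both assertions of [2, Theorem 4.2]. Inequality (7) is the estimate stated there, and the iteration count $\lceil8L_\Psi M/\epsilon\rceil$ improves the count $O(1/\epsilon^2)$.

**Remark 4.3.** The boundedness assumption is exactly the one made in [2], and neither paper proves that it always holds. By (3),

$$
x_k-x_k^{ag}=\tfrac{k+1}2\big(x_k^{ag}-x_{k-1}^{ag}\big),
$$

so the assumption is equivalent to $\|x_k^{ag}-x_{k-1}^{ag}\|=O(1/k)$. This explains why no descent estimate is needed. As in [2], the constant $M$ depends on the generated sequence. Therefore (6) is not a complexity bound in terms of the problem data alone.

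**Remark 4.4.** Over the class (CP), and with the update (3), the bound (6) is sharp up to the factor $8$ for each $N\ge2$. To see this, define $d_0=0$ and $d_k=1+\frac k{k+1}d_{k-1}$. By induction, $k/2\le d_k\le k$. Take $n=1$, $\Psi(x)=-x$, the admissible constant $L_\Psi=\frac12$, and $x_0=0$. Let $\chi$ be the indicator function of $[0,R]$, where $R=d_1+\dots+d_{N-1}$. Then $x_1^{ag}=1$ and, for $k\ge2$,

$$
x_k^{md}=x_{k-1}^{ag}+\tfrac k{k+1}\big(x_{k-1}^{ag}-x_{k-2}^{ag}\big),\qquad x_k^{ag}=\min\{x_k^{md}+1,R\}.
$$

For $k<N$, this gives $x_k^{ag}=d_1+\dots+d_k$ and $0\le x_k^{ag}\le x_k\le k(k+1)$. For $k\ge N$, it gives $x_k=x_k^{ag}=R$. Hence (5) holds with $M=N(N-1)$, while

$$
|G_N|=\frac N{N+1}\,d_{N-1}\ge\frac{N(N-1)}{2(N+1)}=\frac{L_\Psi M}{N+1}.
$$

## 5. Conclusions

We have derived the convergence theorem of Bai, Wei and Li from the single identity $x_k^{md}-x_k^{ag}=\alpha_k(x_{k-1}-w_k)$. The rate estimate uses nothing about the proximal subproblem except that its solution is feasible. Under their assumption that $\{x_k\}$ is bounded, the estimate holds at the last iterate and lowers the iteration bound from $O(1/\epsilon^2)$ to $O(1/\epsilon)$.
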